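\documentclass[10pt,oneside]{amsart}
\usepackage{times,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newcommand{\hh}{\mathcal H}
\newcommand{\lam}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Chromatic numbers]{Partitioned goodness-of-fit statistics\\
and the second moment bound for chromatic numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random graph, chromatic number, second moment method, relative entropy, chi-squared statistic}

\begin{abstract}\normalsize
This note gives a short proof of the second moment bound on which Achlioptas and Naor based their determination of the two likely values for the chromatic number of a sparse random graph. The proof covers every fixed number $k\ge3$ of colors and their whole range of edge densities. It rests on two observations. First, the sharp comparison between the likelihood ratio and chi-squared statistics for equiprobable cells follows by induction if one removes the largest cell. Second, a single Gaussian bound holds for every term of the second moment, so that extreme terms need no separate treatment.
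\end{abstract}
\maketitle

\section{Introduction}
For fixed $d>0$, \citet{AN} identified two consecutive integers, one of which equals the chromatic number of the random graph $G(n,d/n)$ with probability tending to one. The hard step in their work is a bound for the second moment of the number of $k$-colorings with color classes of equal size.

To state the bound, fix an integer $k\ge3$ and let $n$ run through the positive multiples of~$k$. Write $\hh_k$ for the set of $k\times k$ tables of nonnegative integers whose rows and columns all sum to~$n/k$. With $cn$ independently chosen edges, the second moment divided by the squared mean has the same order as
$$
A_n(c):=\frac{n^{k-1}}{k^{2n}}\Bigl(1-\frac1k\Bigr)^{-2nc}
\sum_{\ell\in\hh_k}\frac{n!}{\prod_{i,j}\ell_{ij}!}
\Bigl(1-\frac2k+\sum_{i,j}(\ell_{ij}/n)^2\Bigr)^{nc}.
$$
The coloring theorem requires $A_n(c)=O(1)$ for each fixed $c<(k-1)\log(k-1)$. That assertion is also the main result of \citet*{HPT}, hereafter HPT. We will prove that
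\begin{equation}\label{main}
\sup\nolimits_n A_n(c)<\infty\quad\text{if } c<(k-1)^2\gam_k,
\qquad\text{where }\gam_k:=\frac{(k-1)\log(k-1)}{k(k-2)}.
\end{equation}
This range contains the required one because $(k-1)^2>k(k-2)$. The slightly larger range is already implicit in the calculations of Achlioptas and Naor; see also \citet[Theorem~3.1]{NP}.

Earlier proofs solve a constrained optimization problem and also estimate a lattice sum near its largest terms. Achlioptas and Naor used Lagrange multipliers and sign conditions on derivatives of order up to six, followed by a Laplace approximation that invokes a theorem on sections of the cube. HPT used a sharpened limit theorem for conditioned Poisson variables. They reduced the optimization to an inequality for a single row, which they established by Lagrange multipliers, a division into cases, and a numerical check. The extension to hypergraphs by \citet*{DFG} combines a longer optimization with a general theorem on Laplace summation.

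We keep HPT's reduction to the chi-squared statistic and their plan of bounding it one row at a time. The row inequality (Lemma~\ref{row}) is itself known: it can be read from Sections~4 and~5 of \citet{AN}, and $2k\gam_k$ is the critical inverse temperature of the mean-field Potts model \citep{EW}. Our contribution is to prove that inequality by a short induction, in which no extremum has to be located, and to combine it with a form of Stirling's bound that treats all tables alike. No limit theorem or numerical work is needed. Apart from calculus, we assume only Stirling's inequalities,
\begin{equation}\label{stirling}
\sqrt{2\pi m}\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m\qquad\text{for } m=1,2,\dots
\end{equation}

Section~\ref{facts} contains two elementary bounds for a single count. Section~\ref{proof.main} explains why \eqref{main} should hold and derives it from Lemma~\ref{row}, whose proof occupies Section~\ref{induction}.

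\section{Facts about a single count}\label{facts}
Throughout, $0\log0=0$ and $0^0=1$. The first Lemma replaces the factor $y^{-1/2}$ that Stirling's formula puts into a Poisson probability by a factor that is well behaved even at $y=0$.

\begin{lemma}\label{cell}
If $\lam>0$ and $y=\lam+x\sqrt\lam$ is a nonnegative integer then
$$
\frac{(\lam/e)^y}{y!}\le\sqrt{\frac{1+x^2}{\lam}}\;\exp\bigl(-y\log(y/\lam)\bigr).
$$
\end{lemma}
\begin{proof}
We have $y!\ge\sqrt{1+2y}\,(y/e)^y$, by \eqref{stirling} if $y\ge1$ and trivially if $y=0$. Also $x^2=y^2/\lam-2y+\lam$, so that $\lam\le2y+x^2\le(1+2y)(1+x^2)$. Combine the two inequalities.
\end{proof}

The second Lemma concerns the large deviation exponent for the binomial distribution,
$$
D(q,p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$
It is due to \citet[Theorem~1]{Hoeffding}. We prove it by taking a tangent line in a squared variable, a device that \citet{JJ} applied to the logistic function.

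\begin{lemma}\label{two.cells}
If $0<p\le1/2$ and $0\le q\le1$ then
$$
D(q,p)\ge\frac{\log\bigl((1-p)/p\bigr)}{1-2p}\,(q-p)^2,
$$
where the coefficient takes its limiting value $2$ at $p=1/2$.
\end{lemma}
\begin{proof}
By continuity we may suppose $p<1/2$. The series for the logarithm gives
$$
f(q):=q\log q+(1-q)\log(1-q)=F\bigl((1-2q)^2\bigr),
\quad\text{where } F(v):=-\log2+\sum_{r\ge1}\frac{v^r}{2r(2r-1)}.
$$
Put $a:=4F'\bigl((1-2p)^2\bigr)$. Then $-a(1-2p)=f'(p)=\log\bigl(p/(1-p)\bigr)$, so $a$ is the coefficient in the statement. Each term of $F$ is convex on $[0,1]$. Thus $F$ lies above its tangent at $(1-2p)^2$:
$$
f(q)-f(p)\ge\frac a4\bigl((1-2q)^2-(1-2p)^2\bigr)=f'(p)(q-p)+a(q-p)^2.
$$
Finally, $D(q,p)=f(q)-f(p)-f'(p)(q-p)$.
\end{proof}

\section{Heuristics and the proof of (\ref{main})}\label{proof.main}
Every row of a table $\ell$ in $\hh_k$ has average $\lam:=n/k^2$. Following HPT, standardize the entries as $x_{ij}:=(\ell_{ij}-\lam)/\sqrt\lam$ and form the chi-squared statistic
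$$
|x|^2:=\sum\nolimits_{i,j}x_{ij}^2=nk^2\sum\nolimits_{i,j}(\ell_{ij}/n)^2-n.
$$
The definition of $A_n(c)$ becomes
$$
A_n(c)=\sum_{\ell\in\hh_k}w(\ell)\Bigl(1+\frac{|x|^2}{n(k-1)^2}\Bigr)^{nc},
\qquad\text{where } w(\ell):=\frac{n^{k-1}\,n!}{k^{2n}\prod_{i,j}\ell_{ij}!}.
$$
This expression is nondecreasing in $c$, so we may suppose $c\ge0$. Write $R:=(k-1)^2$. From $1+t\le e^t$ we get
\begin{equation}\label{exp.bound}
A_n(c)\le\sum\nolimits_{\ell\in\hh_k}w(\ell)\exp\bigl(c|x|^2/R\bigr).
\end{equation}

A table has $R$ free entries, and the normal approximation suggests that $w(\ell)$ should be of order $\lam^{-R/2}\exp(-|x|^2/2)$. That guess is too small for some extreme tables. We will see that it becomes an upper bound for all tables, up to a polynomial in $x$, when $1/2$ is replaced by~$\gam_k$. For $c/R<\gam_k$, enough Gaussian decay then remains to control the sum.

To make the argument precise, bound $n!$ by \eqref{stirling} and note that $k^{-2n}(n/e)^n=\prod_{i,j}(\lam/e)^{\ell_{ij}}$. Lemma~\ref{cell}, applied to each cell, gives
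\begin{equation}\label{w.bound}
w(\ell)\le e\,n^{k-1/2}\lam^{-k^2/2}\,
\exp\Bigl(-\sum\nolimits_{i,j}\ell_{ij}\log(\ell_{ij}/\lam)\Bigr)
\prod\nolimits_{i,j}\sqrt{1+x_{ij}^2}\,,
\end{equation}
in which $n^{k-1/2}\lam^{-k^2/2}=k^{2k-1}\lam^{-R/2}$. The sum in the exponent is half the likelihood ratio statistic. The next Lemma, proved in Section~\ref{induction}, compares it with $|x|^2$. Put $\gam_2:=1/2$, and observe that
\begin{equation}\label{monotone}
1/2=\gam_2\ge\gam_3\ge\gam_4\ge\cdots,
\end{equation}
because $\gam_k=s/(2\sinh s)$ for $s=\log(k-1)$, and $(\sinh s)/s=1+s^2/3!+s^4/5!+\cdots$ increases with $s\ge0$.

\begin{lemma}\label{row}
If $k\ge2$ and $y_1,\dots,y_k$ are nonnegative real numbers with average $\lam>0$ then
$$
\sum\nolimits_j y_j\log(y_j/\lam)\ge\frac{\gam_k}{\lam}\sum\nolimits_j(y_j-\lam)^2.
$$
\end{lemma}

Apply the Lemma to each row to bound the exponential factor in \eqref{w.bound} by $\exp(-\gam_k|x|^2)$. Define $\eps:=\gam_k-c/R$, which lies in $(0,1/2]$. Then
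$$
1+x_{ij}^2\le\eps^{-1}(1+\eps x_{ij}^2)\le\eps^{-1}\exp(\eps x_{ij}^2).
$$
With $C:=e\,k^{2k-1}\eps^{-k^2/2}$, inequalities \eqref{exp.bound} and \eqref{w.bound} now yield
$$
A_n(c)\le C\lam^{-R/2}\sum\nolimits_{\ell\in\hh_k}\exp\bigl(-\eps|x|^2/2\bigr).
$$
A table in $\hh_k$ is determined by its $R$ entries with $i,j<k$. Discard the other terms of $|x|^2$, then let those $R$ entries range over all the integers:
$$
A_n(c)\le C\Bigl(\lam^{-1/2}\sum_{y\in\mathbb Z}e^{-\eps(y-\lam)^2/(2\lam)}\Bigr)^{R}
\le C\Bigl(2\lam^{-1/2}+\sqrt{2\pi/\eps}\Bigr)^{R}.
$$
For the last step, bound the term nearest to $\lam$ on each side by $1$ and the remaining terms by the Gaussian integral. As $\lam\ge1/k$, assertion \eqref{main} follows.

\section{Proof of Lemma~\ref{row}}\label{induction}
Argue by induction on $k$. Relabel so that $y_k$ is the largest of the numbers. The average $\mu$ of $y_1,\dots,y_{k-1}$ then satisfies $\mu\le\lam$.

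Both statistics split into a part that compares the last cell with the others pooled, and a part that compares the others among themselves. Indeed, with $q:=y_k/(k\lam)$ we have
$$
k\lam D(q,1/k)=y_k\log(y_k/\lam)+(k-1)\mu\log(\mu/\lam)
\qquad\text{and}\qquad \lam-\mu=\frac{y_k-\lam}{k-1},
$$
from which come the usual chain rule and analysis of variance identities,
\begin{align*}
\sum_{j\le k}y_j\log(y_j/\lam)&=k\lam D(q,1/k)+\sum_{j<k}y_j\log(y_j/\mu),\\
\sum_{j\le k}(y_j-\lam)^2&=\frac{k}{k-1}(y_k-\lam)^2+\sum_{j<k}(y_j-\mu)^2.
\end{align*}
(If $\mu=0$, read the sums over $j<k$ as zero.) We compare the right-hand sides term by term.

For $p=1/k$ the coefficient in Lemma~\ref{two.cells} equals $k^2\gam_k/(k-1)$, and $q-p=(y_k-\lam)/(k\lam)$. Hence
$$
k\lam D(q,1/k)\ge\frac{\gam_k}{\lam}\cdot\frac{k}{k-1}(y_k-\lam)^2.
$$
If $k=2$ or $\mu=0$, both sums over $j<k$ vanish and we are done. In particular, the induction starts. Otherwise the inductive hypothesis gives
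$$
\sum_{j<k}y_j\log(y_j/\mu)\ge\frac{\gam_{k-1}}{\mu}\sum_{j<k}(y_j-\mu)^2
\ge\frac{\gam_k}{\lam}\sum_{j<k}(y_j-\mu)^2,
$$
because $\gam_{k-1}\ge\gam_k$ by \eqref{monotone} and $\mu\le\lam$. Add the last two displays to complete the proof. \qed

\end{document}
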